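# Exact convergence rates of gradient descent at semi-flat minima of overparameterized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that realizes a function with surplus hidden units has affine sets of global minima. We determine how fast gradient descent converges to these semi-flat minima, for tanh networks of any depth with $E$ surplus units in one layer. Almost every such minimum has an integer order $r$, defined by a polynomial system in the outgoing weights. Nearby, the error decays exponentially if $r=1$ and is $O(t^{-r/(r-1)})$ otherwise. This rate is attained on an open set of initial points. When a unit that feeds $M$ units is replicated, the largest order that occurs with positive measure is $1+\lfloor E/M\rfloor$. For $M=1$ we give a combinatorial formula for the order, and the slowest rate is $t^{-1-1/E}$. The slowdown is typical: after a random widening and a small perturbation, the error decays as $t^{-1-o(1)}$, with probability tending to one as $E\to\infty$.

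## 1 Introduction

Surplus hidden units help a network to avoid bad local minima, but they make its global minima degenerate. Fukumizu, Yamaguchi, Mototake and Tanaka [1], extending [2], described this degeneracy through three ways of embedding a narrow network in a wider one: unit replication, inactive units and inactive propagation. They computed the Hessians at the resulting *semi-flat* minima, and left the consequences for learning dynamics as future work.

This paper asks how fast gradient descent converges to a semi-flat minimum of zero error, and how the answer depends on the number of surplus units. The Hessian cannot decide this. Replicated minima with Hessians of equal rank turn out to have different rates.

Overparameterization is known to destroy exponential convergence. The dynamics of two overlapping units were studied in [3], and the failure of the Polyak–Łojasiewicz inequality was shown in [4]. For smooth three-layer networks, the branches of the set of global minima were described in [5]. Luo, Zhang and Zhang [6] showed that convergence is exponential on some branches and not on others. Polynomial rates are known in special models. Xu and Du [7] obtained $\Theta(t^{-3})$ for a single ReLU teacher neuron with fixed positive output weights. For symmetric matrix sensing there is a lower bound $\Omega(t^{-2})$ [8], and for absolute-value networks a local upper bound $O(t^{-1})$ [9]. None of these exponents depends on the amount of overparameterization.

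For smooth networks with trainable output weights, we show that the exponent does depend on it, and we compute it. The results are the following.

- The growth of the error away from an embedded minimum has an integer order, given by a system of power sums. For replication with splitting coefficients $\lambda$, the order is the greatest length of an alternating chain of partial sums (Theorem 2).
- We find the largest order that occurs with positive measure, for every combination of the three embeddings (Theorem 3).
- Near almost every embedded minimum, each trajectory converges exponentially or with an exact power law. The order gives the slowest law, and this law holds on an open set of initial points (Theorem 4).
- After a random widening by $E$ units, the trajectory has order at least $E^c$ with high probability (Theorem 5). Its rate therefore approaches $1/t$ as the network grows.

Two ideas come from elsewhere. Moment systems play a similar role in the estimation rates of overfitted mixtures [10, 11]. The characteristic exponents in our dynamical argument are those of Kurdyka, Mostowski and Parusiński [12], who studied gradient flow near a point. We need them in discrete time and uniformly along a set of minima. Proofs are collected in the Supplements.

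## 2 Neural networks and their embedded minima

Consider fully connected networks of any depth, with hidden activation $\sigma=\tanh$ and linear outputs. Biases are either all present or all absent. A teacher $f_*$ has $H_0$ units in its $q$-th layer, which is hidden. The student $f_\theta$ has $H_0+E$ units there, with $E\ge1$, and the same widths elsewhere. Its $q$-th layer sends
$$\sum_j v_j\,\sigma(w_j^Tz),\qquad v_j\in\mathbb R^M,\quad w_j\in\mathbb R^D,$$
to the $M$ units of the next layer. Here $z$ is the output of the preceding layer, with a coordinate $1$ appended if there are biases. We write $\omega$ for all other parameters, and $\omega_*$ for their values in the teacher. The error and the algorithm are
$$L(\theta)=\frac12\int|f_\theta-f_*|^2\,dP,\qquad \theta_{t+1}=\theta_t-h\nabla L(\theta_t).$$

We make two assumptions throughout.

**(T)** In each hidden layer of the teacher, the incoming weight vectors, without biases, are linearly independent over $\mathbb Q$. Every hidden unit has a nonzero outgoing vector.

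**(P)** Either $P$ has a density with bounded support, or it is the empirical distribution of $n\ge n_0$ independent samples from such a density.

Almost every teacher satisfies (T). The number $n_0$ depends only on the architecture (Supplement A). In the empirical case, all statements hold almost surely.

### 2.1 Combinations of the three embeddings

Partition the student's units in layer $q$ into blocks $B$ of the following types.

**(I) Unit replication.** Each teacher unit, with weights $(u_B,\zeta_B)$, has one block. In it, $w_j=u_B$ and $\sum_{j\in B}v_j=\zeta_B$.

**(II) Inactive units.** At most one block has $w_j=0$ and arbitrary $v_j$. We use this type only in networks without biases.

**(III) Inactive propagation.** In any further block, the $w_j$ share an arbitrary value $u_B$, and $\sum_{j\in B}v_j=0$. A block of one unit is the embedding of [1]. A larger block replicates such a unit.

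Together with $\omega=\omega_*$, these equations define an affine space $\Pi$ on which $L=0$. For three-layer networks without biases, every parameter that realizes $f_*$ lies on such a space, up to sign changes $(v_j,w_j)\mapsto(-v_j,-w_j)$ [13]. We fix the partition and put
$$\rho(\theta)=\operatorname{dist}(\theta,\Pi).$$

### 2.2 Order of a minimum

For a block of type I or II, let $v_1,\dots,v_k$ be its outgoing vectors. For type III, omit the last unit, so that $k=|B|-1$. Put $\kappa=2$ for type II and $\kappa=1$ otherwise, and let $p_i=1+\kappa(i-1)$. Consider the system
$$\sum_{j=1}^k v_j\,\tau_j^{\,p_i}=0\qquad(i=1,\dots,a),\qquad \tau\in\mathbb R^k. \tag{1}$$

The *order of the block* is the least $p_a$ for which (1) has only the solution $\tau=0$. It is infinite if there is no such $a$, and it is $1$ if $k=0$. The *order* $r(\bar\theta)$ of a point $\bar\theta\in\Pi$ is the largest order of its blocks.

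**Proposition 1.** *For almost all values of the free vectors $u_B$ of type III, the following holds at every $\bar\theta\in\Pi$ of finite order $r$. Near $\bar\theta$,*
$$L\ge c\,\rho^{2r}$$
*for some $c>0$. Moreover, $L\le C\rho^{2r}$ along some line segment that leaves $\Pi$ at $\bar\theta$.*

The growth exponent therefore does not depend on the input distribution, the input dimension or the depth.

## 3 Orders of embedded minima

### 3.1 A formula for unit replication

The replication studied in [1, 2] takes $v_j=\lambda_j\zeta_B$ with $\lambda_1+\dots+\lambda_k=1$. Put $\lambda_0=-1$ and $\lambda(S)=\sum_{j\in S}\lambda_j$. Call $\lambda$ *nonresonant* if $\lambda(S)\ne0$ for every nonempty proper subset $S$ of $\{0,\dots,k\}$. Let $\operatorname{alt}(\lambda)$ be the greatest length $a$ of a chain
$$\emptyset\ne S_1\subset S_2\subset\dots\subset S_a\ne\{0,\dots,k\}$$
along which $\lambda(S_i)$ alternates in sign.

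**Theorem 2.** *The order of the block is $\operatorname{alt}(\lambda)$ if $\lambda$ is nonresonant, and is infinite otherwise. For nonresonant $\lambda$ and $k\ge2$, the order equals $2$ if and only if all of $\lambda_1,\dots,\lambda_k$ are positive or exactly one is.*

For example, $\lambda=(\frac83,-2,\frac13)$ has partial sums $-1,\frac53,-\frac13$, so its order is $3$. Moving the three copies by $s,2s,4s$ in a common direction produces an error of size $s^6$.

### 3.2 Orders that occur with positive measure

**Theorem 3.** *For a block with $k\ge1$, the order is at most*
$$1+\kappa\Big\lfloor\frac{k-1}{M}\Big\rfloor$$
*for almost all admissible outgoing vectors. Equality holds on a nonempty open set of them.*

## 4 Convergence of gradient descent

### 4.1 Exact rates

We write $a_t\asymp b_t$ if $a_t/b_t$ stays between positive constants for large $t$. The constants may depend on the trajectory.

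**Theorem 4.** *There is a relatively open subset $\Pi'\subset\Pi$ of full measure with the following property. Let $\bar\theta\in\Pi'$, $r=r(\bar\theta)$ and $0<h<1/(2\|\nabla^2L(\bar\theta)\|)$. Then $\bar\theta$ has a neighborhood $U$ in parameter space such that:*

*(i) Every trajectory that starts in $U\setminus\Pi$ converges to a point of $\Pi$ and satisfies $L(\theta_t)\asymp\rho(\theta_t)^{2\ell}$. The number $\ell$, called the order of the trajectory, belongs to a fixed finite set of rationals in $[1,r]$. If $\ell=1$, convergence is exponential. If $\ell>1$, then*
$$L(\theta_t)\asymp t^{-\ell/(\ell-1)},\qquad \rho(\theta_t)\asymp t^{-1/(2\ell-2)}.$$

*(ii) The initial points with $\ell=r$ contain an open set whose closure contains $\bar\theta$.*

*(iii) The smallest $\gamma$ for which an inequality $|\nabla L|\ge cL^\gamma$ holds near $\bar\theta$ is $1-\frac1{2r}$.*

Theorems 3 and 4 give the following table, in which all $E$ surplus units are added by one method. Where a floor is zero, convergence is exponential.

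| Embedding | Largest order on $\Pi'$ | Slowest decay of $L$ |
|---|---|---|
| Replication of one unit | $1+\lfloor E/M\rfloor$ | $t^{-1-1/\lfloor E/M\rfloor}$ |
| Inactive units | $1+2\lfloor (E-1)/M\rfloor$ | $t^{-1-1/(2\lfloor (E-1)/M\rfloor)}$ |
| Inactive propagation ($v_j=0$) | $1$ | exponential |

Each of these rates occurs with positive probability under any initialization with an everywhere positive density, for small enough $h$. With $M=1$, the slowest replicated trajectories need on the order of $\delta^{-2E}$ steps to come within distance $\delta$ of $\Pi$.

The proof shows that regions of the form $\{L\le K\rho^{l}\}$ are invariant near $\bar\theta$. A trajectory whose error is once small relative to its distance from $\Pi$ keeps this property, and then it cannot move quickly.

### 4.2 Random widening

An open set may have very small probability. We next show that high orders are typical.

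Fix the teacher. Add all $E$ units either as copies of one unit ($k=E+1$) or as inactive units ($k=E$). Draw their outgoing vectors independently from $N(0,I_M/k)$. For replication, project these vectors orthogonally onto the constraint $\sum_jv_j=\zeta_B$. This gives a random point $\bar\theta\in\Pi$. Start gradient descent, with a step size as in Theorem 4, from
$$\theta_0=\bar\theta+s\,\vartheta_0,$$
where $\vartheta_0$ has independent coordinates uniform on $[-1,1]$.

**Theorem 5.** *There is $c>0$, depending only on $D$, such that the following holds with probability tending to one as $E\to\infty$. For all sufficiently small $s>0$, the trajectory has order $\ell\ge E^{c}$. Hence*
$$L(\theta_t)\asymp t^{-1-\epsilon}\quad\text{with}\quad 0<\epsilon\le\frac1{E^c-1}.$$

With many units of both signs, gradient descent cancels many moments of the perturbation while moving each unit very little. This resembles lazy training [14]. It brings the trajectory into one of the invariant regions above, which then controls the rate for all later times.

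## 5 Discussions

### 5.1 Information beyond the Hessian

For $M=1$, the Hessian has the same rank at every replicated minimum of zero error, namely the number of teacher parameters. Yet the order can be as small as $2$ or as large as $E+1$.

The two sign patterns that give order $2$ in Theorem 2 are those under which Theorem 11 of [1] embeds a local minimum as a local minimum. The other patterns produce saddles in that theorem. At zero error and for nonresonant $\lambda$, they produce minima that are flatter than quartic.

### 5.2 Additional remarks

**Smooth and ReLU activation.** The rate $t^{-3}$ of [7] concerns positive output weights. For tanh and $M=1$, positive splitting coefficients give the slowest rate $t^{-2}$ at every width. The dependence on width comes from mixed signs, which trainable output weights allow.

**Scope.** The results are local, and one layer is widened. The exceptional set $\Pi\setminus\Pi'$ is not covered; it includes points where different embeddings meet. In Theorem 5, the admissible size of $s$ depends on $E$ and on the random draw. We have not determined the precise growth of the typical order between $E^c$ and the bound of Theorem 3.

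## 6 Conclusions

Near almost every semi-flat minimum of zero error, a system of power sums in the outgoing weights determines the slowest rate of gradient descent. Inactive propagation preserves exponential convergence. Replication and inactive units give polynomial rates that approach $1/t$ as units are added, both in the worst case and after a random widening.

## References

[1] K. Fukumizu, S. Yamaguchi, Y. Mototake, M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. arXiv:1906.04868, 2019.

[2] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

[3] H. Wei, J. Zhang, F. Cousseau, T. Ozeki, S. Amari. Dynamics of learning near singularities in layered networks. *Neural Computation* 20, 2008.

[4] I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*, 2021.

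[5] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*, 2021.

[6] T. Luo, L. Zhang, Y. Zhang. Geometry and local recovery of global minima of two-layer neural networks at overparameterization. arXiv:2309.00508.

[7] W. Xu, S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

[8] N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing. *ICLR*, 2024.

[9] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.

[10] N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44, 2016.

[11] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2018.

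[12] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.

[13] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.

[14] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[15] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9, 1996.

[16] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[17] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[18] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[19] J. Bochnak, S. Łojasiewicz. A converse of the Kuiper–Kuo theorem. *Lecture Notes in Math.* 192, 1971.

[20] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

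---

# Supplements

## A Expansion of the error and proof of Proposition 1

By the Vandermonde determinant, a solution of the first $k$ equations of (1) satisfies $\sum_{j:\tau_j^\kappa=b}v_j\tau_j=0$ for every $b\ne0$. It then solves all the equations. A finite order is therefore at most $2E+1$.

### A.1 Moment coordinates

For $\theta$ near $\bar\theta$ and $j\in B$, put $\eta_j=w_j-u_B$. For type II, set $u_B=0$. For type III, let $u_B$ be the current incoming weight of the omitted unit. In both cases set $\zeta_B=0$. For multi-indices $\alpha\in\mathbb N^D$, define
$$m_{B,0}=\sum_{j\in B}v_j-\zeta_B,\qquad m_{B,\alpha}=\sum_{j\in B}v_j\eta_j^\alpha\quad(\alpha\ne0).$$
For type II we retain only the $\alpha$ of odd degree. The equations of $\Pi$ show that $\rho$ is comparable to
$$|\omega-\omega_*|+\sum_{B\text{ of type I, III}}|m_{B,0}|+|\eta|.$$

Fix $1\le R\le 2E+1$. Let $\mu$ collect $\omega-\omega_*$ and the retained moments with $|\alpha|\le R$. Taylor's formula gives
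$$\sum_{j\in B}v_j\sigma(w_j^Tz)=\zeta_B\sigma(u_B^Tz)+\sum_{|\alpha|\le R}m_{B,\alpha}\frac{z^\alpha}{\alpha!}\sigma^{(|\alpha|)}(u_B^Tz)+O(|\eta|^{R+1}).$$
Passing this through the remaining layers, we obtain in $L^2(P)$
$$f_\theta-f_*=\mathcal G(\mu)+\mathcal R(\theta),\qquad \mathcal R=O(|\eta|^{R+1}),\qquad D\mathcal R=O(|\eta|^R). \tag{2}$$
Here $\mathcal G$ is smooth in $\mu$ and in the free vectors $u_B$, and $\mathcal G(0)=0$. Put $A=D\mathcal G(0)$.

Let $\delta_\nu(x)$ be the derivative of the teacher's output with respect to the preactivation of unit $\nu$, and let $m$ range over layer $q+1$. Up to nonzero factors, the columns of $A$ are:

(a) the components of $\partial f_*/\partial\omega$;

(b) $\delta_mz^\alpha\sigma^{(|\alpha|)}(u_B^Tz)$, for blocks of types I and III;

(c) $\delta_mz^\alpha$ with $|\alpha|$ odd, for type II.

Let $n_0$ be the largest number of these columns for $R=2E+1$, over all partitions.

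**Lemma 6.** *For almost all values of the free vectors $u_B$, the map $A$ is injective.*

First-order statements of this kind appear in [15, 16].

*Proof.* Regard the free $u_B$ as extra units of layer $q$. For almost all of them, the weight vectors of that layer remain independent over $\mathbb Q$. Let $T_\nu(x)$ be the output of hidden unit $\nu$, for $x\in\mathbb R^d$.

We first show that the $x_i$ and $T_\nu$ are algebraically independent. Ax's theorem [17] states that if analytic germs $a_1,\dots,a_N$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(a_1,\dots,a_N,e^{a_1},\dots,e^{a_N})\ge N+\operatorname{rank}(\partial a/\partial x).$$
Suppose the claim holds below a given layer. The $N$ preactivations up to that layer are affine forms in independent variables, and different layers use disjoint variables. By (T), they are $\mathbb Q$-independent modulo constants. Double them, and append $cx_1,\dots,cx_d$, with $c$ chosen outside a countable set so that independence persists. Since $e^{2a_\nu}=(1+T_\nu)/(1-T_\nu)$, the field generated by the $N+2d$ functions $T_\nu,x_i,e^{cx_i}$ has transcendence degree at least $N+2d$. This proves the claim by induction.

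We may now treat the $x_i$ and $T_\nu$ as indeterminates. The function $\sigma^{(p)}$ is a polynomial of degree $p+1$ in $\sigma$, divisible by $1-\sigma^2$ for $p\ge1$. Backpropagation gives $\delta_\nu=(1-T_\nu^2)g_\nu$, where $g_\nu$ is a nontrivial linear combination of the $\delta$'s of the next layer. By downward induction, the $\delta_\nu$ of each teacher layer are linearly independent, and $g_\nu\ne0$. In particular, for polynomials $Q_m$,
$$\sum_m\delta_mQ_m(z)=0\quad\Longrightarrow\quad Q_m(z)=0\text{ for all }m. \tag{3}$$

Take a linear relation among the columns. We remove its terms in three steps.

1. If (c) is present, average over $T_\nu=\pm1$ for all $\nu$ in layer $q$. This removes (b) and the terms of (a) from lower layers. The other terms of (a) do not involve $z$. By (3), the coefficients of (c) vanish.
2. Only the terms of (b) with $|\alpha|\ge2$ have degree at least three in a variable of layer $q$. Descending in that degree and using (3) removes them.
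3. Proceed upward through the hidden layers. Once the lower layers are removed, the coefficient of $T_\nu^2$ is $-g_\nu$ times a linear form in the inputs of $\nu$, so this form vanishes. In layer $q$, the coefficient has the form in (3), with the same conclusion. The terms left at the output layer are visibly independent.

The columns are thus independent analytic functions. This proves the lemma when $P$ has a density. For an empirical distribution, each new sample almost surely lowers the dimension of the space of combinations that vanish on the sample, until that space is zero. Hence $n_0$ samples suffice. Fubini's theorem handles the free vectors. ∎

### A.2 Proof of Proposition 1

Take $R=r$. Injectivity of $A$ persists under small changes of the $u_B$. By (2), near $\bar\theta$,
$$c|\mu|-C|\eta|^{r+1}\le\sqrt L\le C|\mu|+C|\eta|^{r+1}. \tag{4}$$

Consider a block of order $r_B\le r$, with the outgoing vectors of $\bar\theta$. If its retained moments of degrees $1,\dots,r_B$ vanish, then each coordinate of $(\eta_j)_j$ solves (1). Hence $\eta_B=0$. By compactness, these moments are bounded away from zero on $|\eta_B|=1$, uniformly for nearby outgoing vectors. By homogeneity, their norm is at least $c|\eta_B|^{r}$ for $|\eta_B|\le1$. Thus $|\mu|\ge c\rho^r$, and (4) gives the lower bound.

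For $r=1$, the upper bound holds along any segment. For $r>1$, choose a block of order $r$ and a nonzero solution $\tau$ of its equations of degree below $r$. Set $\eta_j=s\tau_je_1$ in that block, and leave all other parameters fixed. Then $\rho$ is comparable to $|s|$ and $\mu=O(|s|^r)$. The upper bound follows from (4). ∎

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

If $\lambda$ is resonant, then, after taking a complement if necessary, some nonempty $S\not\ni0$ has $\lambda(S)=0$. Its indicator vector solves every equation of (1), so the order is infinite.

Let $\lambda$ be nonresonant. For real $\tau_0,\dots,\tau_k$, define the compactly supported step function
$$F(x)=\sum_{j:\tau_j\le x}\lambda_j.$$
It is nonzero unless all $\tau_j$ coincide. For every polynomial $Q$,
$$\sum_{j=0}^k\lambda_jQ(\tau_j)=-\int Q'F. \tag{5}$$
Recall that a nonzero step function orthogonal to all polynomials of degree below $a$ changes sign at least $a$ times. Otherwise, a polynomial with the same sign changes would have a nonzero integral against it.

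Suppose $\tau\ne0$ solves the first $a$ equations, and put $\tau_0=0$. By (5), $F$ changes sign at least $a$ times. The sets $\{j:\tau_j\le x\}$ then contain an alternating chain of length $a+1$. Hence the order is at most $\operatorname{alt}(\lambda)$.

For the converse, let $s_1,\dots,s_a$ be nonzero numbers of alternating signs, with $a\ge2$. We claim that there are $0=x_0<\dots<x_a=1$ with
$$\sum_{i=1}^as_i\int_{x_{i-1}}^{x_i}x^p\,dx=0\qquad(0\le p\le a-2). \tag{6}$$
Within either orthant of alternating vectors, consider the set of $s$ for which the claim holds.

- It is nonempty. For fixed breakpoints, (6) has a nonzero solution $s$, which must alternate strictly. Also $-s$ is a solution.
- It is open. The Jacobian $\big((s_i-s_{i+1})x_i^p\big)$ with respect to $x_1,\dots,x_{a-1}$ is a Vandermonde matrix with nonzero column factors.
- It is closed. A limit of solutions gives a nonzero step function with at least $a-1$ sign changes, so no interval collapses.

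The orthant is connected, and the claim follows.

Given an alternating chain, take $s_i=\lambda(S_i)$ and $S_0=\emptyset$. Put $\tau_j=x_{i-1}$ on $S_i\setminus S_{i-1}$, and $\tau_j=1$ outside $S_a$. By (5) and (6), the nonzero vector $(\tau_j-\tau_0)_{j\ge1}$ solves the first $a-1$ equations. The order is therefore at least $\operatorname{alt}(\lambda)$.

Finally, let $k\ge2$. If one of $\lambda_0,\dots,\lambda_k$ is alone in its sign, the sign of $\lambda(S)$ depends only on whether $S$ contains it. Then $\operatorname{alt}(\lambda)=2$. Otherwise, each sign occurs at least twice. Start with the smallest positive entry. Add all negative entries except one of smallest modulus, and then add the remaining positive entries. The sums have signs $+,-,+$, so $\operatorname{alt}(\lambda)\ge3$. ∎

### B.2 Proof of Theorem 3

The order is invariant under the simultaneous action of $GL_M$ on the $v_j$. This action permutes the slices $\sum_jv_j=\zeta\ne0$ transitively. It therefore suffices to treat unconstrained $v\in\mathbb R^{Mk}$.

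Consider unit vectors $\tau$ for which the $\tau_j^\kappa$ take exactly $b$ distinct nonzero values. They form a semialgebraic set of dimension $b-1$. For each of them, (1) imposes $M\min(a,b)$ independent linear conditions on $v$. The $v$ that admit such a solution thus form a set of dimension at most
$$Mk+(b-1)-M\min(a,b).$$
If $Ma>k-1$, this is below $Mk$ for every $1\le b\le k$. Taking $a=\lfloor(k-1)/M\rfloor+1$ proves the upper bound outside a semialgebraic set of lower dimension.

Now let $a=\lfloor(k-1)/M\rfloor$; we may assume $a\ge1$. Put $\chi(\tau)=(1,\tau^\kappa,\dots,\tau^{\kappa(a-1)})$, so that (1) reads $\sum_j\tau_jv_j\otimes\chi(\tau_j)=0$. Lagrange interpolation gives
$$\chi(a+1)=\sum_{i=1}^ac_i\chi(i),\qquad c_i\ne0.$$
For each $m\le M$ and $i\le a$, take a unit with $\tau=i$ and $v=-c_ie_m/i$. Take one more unit with $\tau=a+1$ and $v=(1,\dots,1)/(a+1)$. Give any remaining units $v=0$.

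This solves (1). The vectors $v_j\otimes\chi(\tau_j)$ span $\mathbb R^{Ma}$, so the Jacobian of (1) in $\tau$ is surjective. By the implicit function theorem, a nonzero solution persists for all nearby $v$. Their order is at least $p_{a+1}=1+\kappa a$. Removing the closure of the exceptional set above leaves an open set with equality. ∎

## C Proof of Theorem 4

Put $N=4E+3$, which exceeds twice every finite order. Call a point outside $\Pi$ *slow* if $\rho|\nabla L|\le2NL$.

### C.1 Location of the slow points

**Lemma 7.** *There is a relatively open set $\Pi'\subset\Pi$ of full measure, consisting of points of finite order at which $A$ is injective, with the following property. For each $\bar\theta\in\Pi'$ of order $r$, there are $K\ge1$ and a finite set $\mathcal E\subset\mathbb Q\cap[2,2r]$ such that, near $\bar\theta$:*

*(a) $\rho|\nabla L|\ge L/2$;*

*(b) every slow point satisfies $K^{-1}\rho^l\le L\le K\rho^l$ for some $l\in\mathcal E$.*

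*Proof.* We use the following facts about globally subanalytic sets [18].

- The class is closed under Boolean operations and projections. Its members have cell decompositions, and their boundaries are null.
- A positive subanalytic function of one variable is asymptotic to $c\rho^l$ as $\rho\to0^+$, with $l$ rational.
- In a subanalytic family of subsets of the unit ball, the number of components is uniformly bounded. Any two points of a component are joined within it by a path of uniformly bounded length.

For the last assertion, Hardt triviality supplies a subanalytic family of paths. Their coordinates have boundedly many intervals of monotonicity.

The points of finite order at which $A$ is injective for $R=2E+1$ form an open subset $\Pi_0$ of $\Pi$. It has full measure by Lemma 6 and Theorem 3. Fix $y\in\Pi_0$, and put $g(e)=L(y+e)$ for $e$ normal to $\Pi$. This function is analytic and has an isolated zero at the origin. The Bochnak–Łojasiewicz inequality [19], valid for every analytic germ that vanishes at $0$, gives
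$$|e|\,|\nabla g(e)|\ge g(e)/2\quad\text{near }0. \tag{7}$$

Following the idea of [12], let
$$W_\rho=\{e:|e|=\rho,\ \rho|\nabla g(e)|\le2Ng(e)\}.$$
For small $\rho$, this set has boundedly many components, and points of one component are joined by paths of length at most $C\rho$. On it, $|\nabla\log g|\le2N/\rho$. Hence $\log g(W_\rho)$ is a union of boundedly many intervals of bounded length.

Decompose the planar set $\{(\rho,g(e)):e\in W_\rho\}$ into cells. For small $\rho$, these are finitely many graphs and bands, and the two boundaries of each band have bounded ratio. Thus there are an integer $K$ and a finite set $\mathcal E\subset\mathbb Q$ such that
$$e\in W_\rho,\quad 0<\rho\le1/K\quad\Longrightarrow\quad K^{-1}\rho^l\le g(e)\le K\rho^l\ \text{ for some }l\in\mathcal E. \tag{8}$$

It remains to make this locally uniform in $y$. Cover $\Pi_0$ by countably many closed cubes contained in it. In each cube, the set of $y$ for which (7) and (8) hold up to radius $1/K$, with given $(\mathcal E,K)$, is subanalytic. These countably many sets cover $\Pi_0$. Let $\Pi'$ be the union of their interiors, which has full measure.

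Since $|\nabla L|\ge|\nabla g|$, statements (a) and (b) follow. Finally, $c\rho^{2r}\le L\le C\rho^2$ near $\bar\theta$. After shrinking the neighborhood, we may discard the exponents outside $[2,2r]$. ∎

### C.2 Invariant regions

Write $L_t=L(\theta_t)$ and $\rho_t=\rho(\theta_t)$. Work in a ball about $\bar\theta$ on which Lemma 7 and Proposition 1 hold, $\rho\le1$, and $h\|\nabla^2L\|\le\frac12$. Since $\nabla L$ vanishes on $\Pi$, steps from a smaller concentric ball satisfy
$$x_t:=\frac{h|\nabla L(\theta_t)|}{\rho_t}\le\frac12,\qquad \rho_{t+1}\ge(1-x_t)\rho_t,\qquad L_{t+1}\le L_t-\frac h2|\nabla L(\theta_t)|^2. \tag{9}$$
Lemma 7(a) and Proposition 1 give
$$|\nabla L|\ge cL^{1-1/(2r)}. \tag{10}$$
As in [20], concavity then yields
$$L_t^{1/(2r)}-L_{t+1}^{1/(2r)}\ge c\,|\theta_{t+1}-\theta_t|.$$
A trajectory therefore has length at most $CL_0^{1/(2r)}$. If it starts close enough to $\bar\theta$, it stays in any prescribed neighborhood and converges. By (10), its limit lies in $\Pi$.

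**Lemma 8.** *Let $0<l\le N$ and $q_t=L_t/\rho_t^l$.*

*(a) If $\theta_t$ is not slow, then $q_{t+1}\le q_t$.*

*(b) For each $K'\ge2^NK$ there is $\rho_*>0$ such that $\rho_t\le\rho_*$ and $q_t\le K'$ imply $q_{t+1}\le K'$.*

*Proof.* If $\theta_t$ is not slow, (9) and Bernoulli's inequality give
$$L_{t+1}\le(1-Nx_t)L_t\le(1-x_t)^NL_t\le(1-x_t)^lL_t.$$
This proves (a).

For (b), we may suppose that $\theta_t$ is slow, with exponent $l'\in\mathcal E$. If $l'<l$, then $q_t\ge K^{-1}\rho_t^{l'-l}>K'$ for small $\rho_*$, which is excluded. Hence $l'\ge l$ and $q_t\le K$. By (9), $q_{t+1}\le2^lK\le K'$. ∎

### C.3 The rates

*Part (i).* A trajectory is slow infinitely often. Otherwise, Lemma 8(a) would give $L_t\le C\rho_t^N$, contradicting $L_t\ge c\rho_t^{2r}$ as $\rho_t\to0$.

Let $l$ be the largest exponent of $\mathcal E$ that occurs at infinitely many slow times. By Lemma 8(b), $q_t=L_t/\rho_t^l$ is bounded. At late slow times, smaller exponents are excluded by this bound, and larger ones by the choice of $l$. Thus $q_t\ge1/K$ at those times. By Lemma 8(a), the same holds at the times between them. Hence $L_t\asymp\rho_t^l$. Put $\ell=l/2$.

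Lemma 7(a) and (9) now give
$$L_{t+1}\le L_t-cL_t^{2-2/l}.$$
For $l=2$, this is exponential decay. For $l>2$, the quantity $L_t^{-(1-2/l)}$ increases by at least a constant at each step. Therefore $L_t\le Ct^{-l/(l-2)}$.

For the lower bound, take $t$ large, and let $t'<t$ be the last time with $\rho_{t'}\ge2\rho_t$. By (9), $\rho_{t'}\le4\rho_t$. The Cauchy–Schwarz inequality gives
$$\rho_t^2\le\Big(\sum_{i=t'}^{t-1}h|\nabla L(\theta_i)|\Big)^2\le2ht\,L_{t'}\le Ct\rho_t^l.$$
Thus $\rho_t\ge ct^{-1/(l-2)}$. Together with $L_t\asymp\rho_t^l$, the two bounds prove (i).

*Part (ii).* For large $K'$, the open set $\{L<K'\rho^{2r}\}$ contains the segment of Proposition 1, apart from its endpoint $\bar\theta$. By Lemma 8(b), a trajectory that starts in this set near $\bar\theta$ satisfies $L_t\le K'\rho_t^{2r}$ forever. Hence $\ell\ge r$.

*Part (iii).* Inequality (10) gives the stated exponent. If a smaller $\gamma$ worked, the length bound would give $\rho\le CL^{1-\gamma}$ near $\bar\theta$. This fails on the segment of Proposition 1. ∎

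## D Proof of Theorem 5

The law of $\bar\theta$ has a density on $\Pi$, so $\bar\theta\in\Pi'$ almost surely. In this section we include the weights of the unreplicated teacher units in $\omega$. Their columns are nontrivial combinations of disjoint sets of columns in Lemma 6, so $A$ remains injective. Only one block now contributes moments.

Take $R=\lfloor k^{c_0}\rfloor$, with $c_0>0$ small and depending only on $D$. Constants in $O(\cdot)$ refer to $s\to0$. They may depend on $k$, $P$, $h$ and the random draw.

### D.1 Normalized moments

Write $\theta=\bar\theta+s\vartheta$ and $\eta_j=s\xi_j$. Let $V$ be the space of polynomials spanned by the retained monomials of degrees $1,\dots,R$. Choose a basis $(Q_a)$ of $V$ that is orthonormal for $\mathbb E[\nabla Q\cdot\nabla Q']$, under the uniform law on $[-1,1]^D$.

On $[-1-R^{-2},1+R^{-2}]^D$, the $Q_a$ and their first two derivatives are bounded by $C_DR^{D+2}$. Indeed, a Legendre expansion bounds each $\partial_iQ_a$ by $(R+1)^D$ on the unit cube. Markov's inequality costs a factor $R^2$ for the next derivative, and $Q_a(0)=0$. Chebyshev's growth bound costs a constant on the enlarged cube.

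Define
$$Y(\vartheta)=\Big(\frac{\omega-\omega_*}{s},\ \frac{m_{B,0}}{s\sqrt k},\ \Psi\Big),\qquad \Psi_a=\sum_{j=1}^kv_jQ_a(\xi_j),$$
omitting the middle entry for inactive units. Then $\mu=T_sY$ for an invertible matrix $T_s$. Let $J=D_\vartheta Y$ and $\beta=k^{1/50}$. Let $\xi_j^0$ be the initial value of $\xi_j$, and consider the convex region
$$\mathcal D=\{\vartheta:\ |\vartheta-\vartheta_0|\le k,\ \ |\xi_j-\xi_j^0|\le k^{-1/4}\text{ for all }j\}.$$

With probability tending to one, the following hold for all small $s$.

1. $\dim Y\le\beta$, $|Y(\vartheta_0)|\le\beta$, and $\max_j|\xi_j^0|\ge\frac12$.
2. $\|J(\vartheta)J(\vartheta')^T-I\|\le\beta k^{-1/4}$ for all $\vartheta,\vartheta'\in\mathcal D$.
3. On $\mathcal D$, the columns of $J$ that belong to any one $\xi_j$ form a matrix of norm at most $\beta k^{-1/2}$.

To verify this, let $C$ denote exponents that depend only on $D$. Up to $O(s)$, the matrix $J$ is block diagonal, and its blocks other than $D_\xi\Psi$ have orthonormal rows.

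Before projection, $v_j=g_j/\sqrt k$ with standard Gaussian $g_j$. At $\xi^0$, the matrix $D_\xi\Psi\,D_\xi\Psi^T$ then has mean $I$, and each entry has variance at most $R^C/k$. Each entry of $\Psi$ has mean zero and variance at most $R^C$. The other entries of $Y(\vartheta_0)$ have bounded second moments.

With probability tending to one, $\max_j|g_j|\le\log k$, and the projection adds to every $v_j$ a common vector of norm at most $(\log k)/k$. This changes $\Psi$ by at most $R^C\log k$, and $D_\xi\Psi$ by at most $R^Ck^{-1/2}\log k$. On $\mathcal D$, the derivative bounds show that $D_\xi\Psi$ varies by at most $R^Ck^{-1/4}\log k$. They also bound its $j$-th column block by $R^Ck^{-1/2}\log k$. Chebyshev's inequality now gives statements 1–3, if $c_0$ is small enough.

### D.2 The initial phase

Suppose that $\vartheta_t\in\mathcal D$ and
$$|\mu_t|^2\ge s^{R+1}. \tag{11}$$
On $\mathcal D$ we have $Y=O(1)$ and $\mu=O(s)$. By (2),
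$$\nabla L=(D_\theta\mu)^TA^*A\mu+O(|\mu|^2+s^{R+1}).$$
Put $\Gamma=hs^{-2}T_s^TA^*AT_s$. This positive definite matrix does not depend on $t$. Injectivity of $A$ gives
$$|\mu|^2=O(s^2)\,Y^T\Gamma Y=O(s^2)\,|\Gamma Y|.$$
Since $D_\theta\mu=s^{-1}T_sJ$, a step of gradient descent under (11) is
$$\vartheta_{t+1}-\vartheta_t=-J(\vartheta_t)^T\Gamma Y_t+O(s)|\Gamma Y_t|. \tag{12}$$
Moreover, $J^T\Gamma J\to h\nabla^2L(\bar\theta)$ as $s\to0$. By statement 2 and the bound on $h$, the eigenvalues of $\Gamma$ lie in $(0,1]$.

The matrix $\Gamma$ is very ill-conditioned. To obtain a bound that does not depend on this, let $|\cdot|_1$ be the $\ell^1$ norm in an orthonormal eigenbasis of $\Gamma$. Then
$$|(I-\Gamma)Y|_1=|Y|_1-|\Gamma Y|_1.$$
We claim that, up to and including the first time at which (11) fails,
$$\vartheta_t\in\mathcal D\quad\text{and}\quad\sum_{i<t}|\Gamma Y_i|_1\le2\big(|Y_0|_1-|Y_t|_1\big). \tag{13}$$

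Assume (11) and (13) at time $t$. Since $|\Gamma Y_t|_1\le|Y_t|_1$, statement 1 gives
$$\sum_{i\le t}|\Gamma Y_i|_1\le2|Y_0|_1\le2\beta^{3/2}.$$
By (12) and statements 2 and 3, the total displacement up to time $t+1$ is at most $4\beta^{3/2}<k$. The displacement of each $\xi_j$ is at most $3\beta^{5/2}k^{-1/2}<k^{-1/4}$. Thus $\vartheta_{t+1}\in\mathcal D$.

Integrate $J$ along the segment from $\vartheta_t$ to $\vartheta_{t+1}$. By (12) and statement 2,
$$Y_{t+1}=(I-\Gamma)Y_t+\varepsilon_t,\qquad|\varepsilon_t|_1\le\sqrt\beta\,\big(\beta k^{-1/4}+O(s)\big)|\Gamma Y_t|\le\tfrac12|\Gamma Y_t|_1.$$
Therefore $|Y_{t+1}|_1\le|Y_t|_1-\frac12|\Gamma Y_t|_1$, which proves (13) at time $t+1$.

### D.3 Entry into an invariant region

For small $s$, the error tends to zero by Theorem 4. While (11) holds in $\mathcal D$, expansion (2) gives $L\ge cs^{R+1}$. Hence (11) fails at some finite time $t$.

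At the first such time, $\vartheta_t\in\mathcal D$. Statement 1 gives $\rho_t\ge s/4$, while (2) gives $L_t=O(s^{R+1})$. For small $s$, it follows that
$$L_t\le\rho_t^R.$$
The whole trajectory stays arbitrarily close to $\bar\theta$ when $s$ is small. Lemma 8(b), with $l=R$, therefore gives $L_{t'}\le2^NK\rho_{t'}^R$ for all $t'\ge t$. Thus $2\ell\ge R$. Taking $c=c_0/2$ proves $\ell\ge E^c$ for large $E$, and Theorem 4(i) gives the stated rate. ∎
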